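# The cost of stationarity without directional Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct-search methods with dense refining directions are known to reach stationary points, in the sense of Rockafellar's upper subderivative, of continuous functions that are directionally Lipschitzian. We determine what it costs to remove the latter hypothesis in $\mathbb{R}^n$, $n\ge 2$.

Our main result concerns Hölder functions of exponent $a\in(0,1)$. Consider any translation-invariant stopping criterion that inspects the function on a ball of radius $\delta$ and whose limit points, as $\delta\to0$, are stationary. Meeting it takes at least a multiple of $\delta^{-(n-1)(1-a)/a}$ evaluations in the worst case, even with randomization and derivatives. A deterministic direct search attains this exponent.

We also show that a derivative-free method which always keeps its trial points bounded and reaches stationarity on coercive continuous functions must, on each of them, evaluate a set whose closure has positive $(n-1)$-dimensional measure. For locally Hölder functions, the corresponding requirement is upper box dimension at least $(n-1)(1-a)$ on each coercive locally Lipschitz function. Both thresholds are attained.

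**Keywords:** Direct-search methods, directionally Lipschitzian functions, Hölder continuity, Rockafellar directional derivatives, worst-case complexity, stopping criteria.

**AMS Subject Classification (2020):** 90C56, 90C60, 49J52.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb{R}^n} f(x),\qquad n\ge2,$$
for objective functions that need not be locally Lipschitz. Except in Section 4.1, where discontinuities and constraints are allowed, $f$ is continuous. Its upper subderivative [19] is then
$$f^{\uparrow}(x;v)=\sup_{\eta>0}\ \limsup_{x'\to x,\ \tau\downarrow0}\ \inf_{\|v'-v\|\le\eta}\frac{f(x'+\tau v')-f(x')}{\tau}.\tag{1}$$
We call $x$ *stationary* if $f^\uparrow(x;v)\ge0$ for all $v$, that is, if zero is a Clarke–Rockafellar subgradient at $x$. This is the weakest of the usual first-order conditions.

Audet and Dennis [2] proved that mesh adaptive direct search reaches stationary points of locally Lipschitz functions when the refining directions are dense. Vicente and Custódio [21] carried this analysis over to (1), assuming that $f$ is *directionally Lipschitzian* with respect to $v$. For continuous $f$, this means that the quotients in (1) are bounded above for $(x',v',\tau)$ near $(x,v,0)$. Directional Lipschitz continuity also underlies the non-Lipschitz theory of gradient sampling [6, 7].

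One known way to avoid this hypothesis is to evaluate a dense subset of a whole ball. Audet, Bouchet, and Bourdin did so in [1], to repair a result of [21] on step discontinuities, and in [4], to obtain local minimizers. This amounts to global optimization on the ball. One would expect first-order stationarity to be much cheaper.

For Lipschitz functions it is. Goldstein's criterion [12] asks for a convex combination of gradients, taken within distance $\delta$, with norm at most $\varepsilon$. Its limit points are stationary, and randomized methods meet it with $O(\delta^{-1}\varepsilon^{-3})$ gradients [22] or $O(n\delta^{-1}\varepsilon^{-3})$ function values [16]. Recent lower bounds can be found in [9, 14]. Kornowski and Shamir [15] showed that approaching a point with one small subgradient takes exponentially many evaluations in $n$, but Goldstein's criterion circumvents that obstruction.

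Without directional Lipschitz continuity, Goldstein's criterion no longer implies stationarity (compare [6]). For $f(t,y)=-t+|y-t^2|^{1/2}$, the gradients in any neighborhood of the origin have the whole plane as convex hull, although $f^\uparrow(0;(1,0))\le-1$. It is natural to look for a replacement.

We will show that no inexpensive replacement exists. For Hölder functions of exponent $a\in(0,1)$, set
$$p=\frac{(n-1)(1-a)}{a}.\tag{2}$$
Every translation-invariant criterion of radius $\delta$ whose limit points are stationary costs at least a multiple of $\delta^{-p}$ evaluations, and the exponent is exact (Theorem 5.1). The lower bound allows randomization and arbitrary local information about $f$. If stationarity is required only at limit points where $f$ is directionally Lipschitzian, standard smoothing gives the exponent $8$ in every dimension. Thus the hypothesis of [21] is what keeps the dimension out of the exponent.

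The upper bound comes from a deterministic direct search. It gets within $\delta$ of a point of slope at most $\varepsilon$, and on Hölder functions it is optimal for this task up to a factor $C^{n-1}$, with $C$ depending only on $a$ (Theorem 4.2). It also applies to lower semicontinuous, piecewise Hölder functions with any number of steps, under a uniform interior cone condition and a bound on the initial level set. The method adapts the trapping technique developed for smooth functions by Bubeck and Mikulincer [5] and Hollender and Zampetakis [13]; see also the grid version in [23].

We will also prove an asymptotic counterpart. A classical theorem [20] says that global minimization of all continuous functions requires a dense set of trial points. We show that mere stationarity already forces a derivative-free method to accumulate on a set of dimension at least $n-1$. For Hölder functions the threshold is box dimension $(n-1)(1-a)$. The precise statements are in Corollary 3.1, and both thresholds are sharp.

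Section 2 fixes the algorithmic setting. Section 3 treats the size of the set of trial points. Section 4 contains the optimal direct search, and Section 5 the result on arbitrary stopping criteria. Section 6 has some final remarks. All lower bounds rest on one construction, a random network of narrow descent channels, which is given in the Appendix.

## 2. Algorithmic framework

Throughout, $\|\cdot\|$ is the maximum norm and $B(x,r)$ is the corresponding closed ball, a cube. We set $m=n-1$, write $x=(t,y)\in\mathbb{R}\times\mathbb{R}^m$, and let $e=(1,0)$. A function is *$(L,a)$-Hölder* if $|f(x)-f(x')|\le L\|x-x'\|^a$ for all $x,x'$. It is *coercive* if $f(x)\to+\infty$ as $\|x\|\to\infty$.

Since the lower bounds concern all algorithms, we use the oracle model of [18].

**Definition 2.1.** *A local oracle assigns to a function $f$ and a point $x$ an answer that is the same for any two functions agreeing near $x$. A method selects trial points $q_1,q_2,\dots$, each as a function of a random seed and of the answers at the previous ones. A method limited to $N$ calls then selects an output $\hat x$ in the same way. A method is derivative-free if the answer at $x$ is $f(x)$.*

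Oracles and selection rules are assumed to be measurable, and the rules are defined for all sequences of answers. A local oracle may return values, derivatives of any order, or entire subdifferentials. We write $Q(f)=\{q_1,q_2,\dots\}$, and we count the iterates of a method among its trial points.

The next two notions will be used to establish and to refute stationarity, respectively.

**Definition 2.2.** *A point $z$ with $f(z)<+\infty$ is $\varepsilon$-critical if it is a local minimizer of $f+\varepsilon\|\cdot-z\|$.*

*The function $f$ has $(M,\eta)$-descent at $x$ if there are arbitrarily small $\tau>0$ such that*
$$f(x+\tau(1,b))\le f(x)-M\tau\quad\text{for some } b\in\mathbb{R}^m \text{ with } \|b\|\le\eta.\tag{3}$$

**Proposition 2.1.** *Let $f$ be continuous.*

1. *If $z_k$ is $\varepsilon_k$-critical, $z_k\to x_*$, and $\varepsilon_k\to0$, then $x_*$ is stationary.*
2. *If, for every $\eta>0$, $f$ has $(1,\eta)$-descent at all points of some neighborhood of $x_*$, then $f^\uparrow(x_*;e)\le-1$.*

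*Proof:* For the first part, fix $v$ and $\eta$. If $\tau_k\le1/k$ is small enough, the quotients in (1) with $x'=z_k$ and $\tau=\tau_k$ are at least $-\varepsilon_k(\|v\|+\eta)$. Hence $f^\uparrow(x_*;v)\ge0$.

For the second part, fix $\eta\in(0,1]$ and let the descent property hold on $B(x_*,2r)$. Take $x\in B(x_*,r)$ and $\tau\le r$. The set of $s\in[0,\tau]$ such that $f(x+s(1,b))\le f(x)-s$ for some $\|b\|\le\eta$ is compact and contains $0$. If its maximum were less than $\tau$, one more step of the form (3) would give a larger element, since the admissible $b$ form a convex set. So the set contains $\tau$, and the infimum in (1) is at most $-1$. ■

## 3. Behavior of the trial points

Let $\mathcal H^m$ be the $m$-dimensional Hausdorff measure. For a bounded set $Q$, let $\mathcal N(Q,w)$ be the least number of cubes of radius $w$ that cover it. Its upper box dimension is
$$\overline{\dim}\,Q=\limsup_{w\downarrow0}\frac{\log\mathcal N(Q,w)}{\log(1/w)}.$$

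### 3.1. A necessary condition for stationarity

If a method evaluates a thin set on even one function $h$, then it fails on another function that it cannot distinguish from $h$.

**Theorem 3.1.** *Consider a derivative-free method, a continuous function $h$, a vector $v\ne0$, and numbers $R,\beta>0$. Fix one of the following three cases.*

1. *$E$ is the event that $Q(h)$ is bounded and $\mathcal H^{n-1}(\operatorname{cl}Q(h))=0$.*
2. *$h$ is locally Lipschitz, $a\in(0,1)$, and $E$ is the event that $Q(h)$ is bounded and $\overline{\dim}\,Q(h)<(n-1)(1-a)$.*
3. *$h$ is locally Lipschitz and $E$ is the event that the trial points for $h$ converge R-linearly.*

*Then there is a continuous function $f$, with $f-h$ bounded, such that the following hold together with probability at least $\mathbb P(E)-\beta$:*

- *the method generates the same trial points and values for $f$ as for $h$;*
- *$f^\uparrow(x;v)=-\infty$ at every $x\in\operatorname{cl}Q(f)$;*
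- *$f$ has no local minimizer within distance $R$ of $Q(f)$.*

*In case 2, $f$ is locally Hölder with exponent $a$. In case 3, it has modulus of continuity $O(r\log^5(1/r))$ on bounded sets.*

*Proof:* Let $\bar Q=\operatorname{cl}Q(h)$. There is an event $E'\subset E$, of probability at least $\mathbb P(E)-\beta/2$, on which the closed $R$-neighborhood of $\bar Q$ lies in a fixed compact set. After an invertible affine change of variables, this set lies in the interior of $B=[1/4,3/4]^n$ and $v$ is a positive multiple of $e$.

Let $\tilde h$ be the composition of $h$ with the projection onto $B$. It is bounded and uniformly continuous, and it is Lipschitz in cases 2 and 3. We apply the construction of the Appendix to $\tilde h$, with $J=\infty$ and with the network independent of the seed. We claim that the widths $w_j\in(0,1/16]$ can be chosen so that
$$\mathbb P\big(E'\text{ and }\operatorname{dist}(\bar Q,\Gamma_j)\le w_j\text{ for some }j\ge1\big)\le\beta/2.\tag{4}$$

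Fix a seed in $E'$. If finitely many cubes of radii $r_i$ cover $\bar Q$, Proposition A.1 gives
$$\mathbb P\big(\operatorname{dist}(\bar Q,\Gamma_j)\le w\mid\text{seed}\big)\le5\,(16/\lambda_j)^m\sum_i(r_i+w)^m,\tag{5}$$
where $\lambda_j=2^{-j}/(j+1)$. In all three cases $\bar Q$ is compact and $\mathcal H^m$-null. So, for each $j$, the left side of (5) tends to zero with $w$. By dominated convergence, so does its integral over $E'$. This proves (4) in case 1.

In the other cases we must also control the widths. The depths defined in (11) satisfy $2^{-j}\le\Delta_j=O(j2^{-j})$.

In case 2, put $\bar w_j=\Delta_j^{1/a}$. For each seed in $E'$ there is $s<m(1-a)$ with $\mathcal N(\bar Q,w)\le w^{-s}$ for small $w$. At $w=\bar w_j$, the probability in (5) is therefore bounded by a polynomial in $j$ times $2^{-j((m-s)/a-m)}$, which is summable.

In case 3, put $\bar w_j=j^{-4}2^{-j}$. Now $\mathcal N(\bar Q,\bar w_j)=O(j)$, so the probability is $O(j^{1-3m})$, again summable.

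In both cases, dominated convergence gives an index $j_0$ such that the levels $j\ge j_0$, with $w_j=\bar w_j\le1/16$, contribute at most $\beta/4$ to (4). The finitely many other widths are chosen as in case 1. This proves the claim.

By Fubini's theorem, we can fix a network such that, with probability at least $\mathbb P(E)-\beta$, the event $E'$ occurs and $\operatorname{dist}(\bar Q,\Gamma_j)>w_j$ for all $j$. Let $F$ be the function defined in (13), and set $f=F+h-\tilde h$. Then $f=F$ on $B$, and $f-h$ is bounded.

On the event just described, Proposition A.2(4) gives $f=h$ and $f^\uparrow(\cdot\,;e)=-\infty$ on $\bar Q$. The two runs therefore coincide, by induction on the calls. Proposition A.2(3) excludes local minimizers in the interior of $B$.

It remains to estimate the modulus (12). The levels $j<j_0$ and the modulus of $\tilde h$ contribute $O(r)$. In case 2, the other levels contribute at most $2r^a$. In case 3, they contribute at most a multiple of $\sup_j\min\{j2^{-j},j^5r\}=O(r\log^5(1/r))$. ■

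Call a method *reliable* for a class of functions if, for each coercive $f$ in the class, almost surely $Q(f)$ is bounded and its closure contains a stationary point.

**Corollary 3.1.** *Consider a derivative-free method.*

1. *If it is reliable for continuous functions, then $\mathcal H^{n-1}(\operatorname{cl}Q(h))>0$ almost surely, for every coercive continuous $h$.*
2. *If it is reliable for locally Hölder functions of exponent $a\in(0,1)$, then $\overline{\dim}\,Q(h)\ge(n-1)(1-a)$ almost surely, for every coercive locally Lipschitz $h$.*

*Proof:* Otherwise, apply Theorem 3.1 with $\beta<\mathbb P(E)$. The resulting $f$ is coercive and contradicts reliability. ■

For an illustration, take the algorithm of [21] with no search step and deterministic, normalized poll sets of bounded size. On $h=\|\cdot-x_0\|$ every poll fails, so the trial points converge linearly. By case 3, the conclusion of [21, Theorem 4.1] fails, without its directional Lipschitz hypothesis, for a function that is locally Hölder of every exponent below one. This happens even when the refining directions are dense.

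### 3.2. Direct searches attaining the thresholds

For Hölder functions it suffices to let the poll sets grow at the right rate. Let $\sigma(\alpha)=\alpha^{(1-a)/a}/\log_2(1/\alpha)$.

**Algorithm 3.1 (Direct search with growing poll sets).**

**Initialization.** Choose $x_0$ and set $\alpha_0=1/2$.

**For $k=0,1,2,\dots$**

1. **Poll step:** Choose a set $D_k$ of $O(\sigma(\alpha_k)^{-m})$ unit vectors. It must contain the coordinate vectors and their negatives, and have a point within $\sigma(\alpha_k)$ of every unit vector. If $f(x_k+\alpha_kd)<f(x_k)-\alpha_k^2$ for some $d\in D_k$, set $x_{k+1}=x_k+\alpha_kd$. Otherwise the iteration is unsuccessful and $x_{k+1}=x_k$.
2. **Step size update:** Halve the step size after an unsuccessful iteration, and keep it otherwise.

**Theorem 3.2.** *Let $a\in(0,1)$. Algorithm 3.1 is reliable for locally Hölder functions of exponent $a$. If $h$ is strongly convex with Lipschitz gradient, then $\overline{\dim}\,Q(h)=(n-1)(1-a)$.*

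*Proof:* Let $f$ be coercive and locally Hölder. The cubes $B(x_k,\alpha_k)$ lie in a compact set on which $f$ is $(L,a)$-Hölder. Sufficient decrease forces infinitely many unsuccessful iterations, so $\alpha_k\to0$. At each of them,
$$f(z)\ge f(x_k)-\varepsilon_k\alpha_k\quad\text{whenever }\|z-x_k\|=\alpha_k,$$
where $\varepsilon_k=\alpha_k+L(\log_2(1/\alpha_k))^{-a}$. Hence $f+2\varepsilon_k\|\cdot-x_k\|$ attains its minimum over $B(x_k,\alpha_k)$ at an interior point, and this point is $2\varepsilon_k$-critical. By Proposition 2.1, every limit point of the unsuccessful iterates is stationary.

For $h$, an unsuccessful poll gives $\|\nabla h(x_k)\|=O(\alpha_k)$, and so $h(x_k)-\min h=O(\alpha_k^2)$. Thus each step size $\alpha$ is used $O(1)$ times, and its trial points lie within $O(\alpha)$ of the minimizer.

We cover these points by cubes of radius $w$. All step sizes $\alpha\le w$ together need $O(1)$ cubes. Each $\alpha\in(w,w^a]$ needs $O((\alpha/w)^m)$ cubes, since its trial points lie on $O(1)$ cube boundaries. Each $\alpha>w^a$ has only $O(\sigma(\alpha)^{-m})$ trial points. In total,
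$$\mathcal N(Q(h),w)=O\big(w^{-m(1-a)}\log^{m+1}(1/w)\big).$$
The reverse inequality for the dimension is Corollary 3.1. ■

For continuous functions, the balls covered in [4] can be replaced by their boundaries.

**Theorem 3.3.** *There is a deterministic derivative-free method, reliable for continuous functions, such that $\mathcal H^{n-1}(\operatorname{cl}Q(h))<\infty$ for every differentiable strongly convex $h$.*

*Proof:* For $k\ge1$, let $D_k$ be a finite $1/k$-net of the unit sphere. Let $x_{k+1}$ be the best point among $x_k$ and the points $x_k+2^{-j}d$, with $0\le j\le k$ and $d\in D_k$.

If $f$ is coercive and continuous, the trial points are bounded. Every limit point $x_*$ of the iterates satisfies $f(x_*+2^{-j}d)\ge f(x_*)$ for all $j$ and all unit vectors $d$. Hence each $B(x_*,2^{-j})$ has a local minimizer in its interior, and $x_*$ is stationary by Proposition 2.1.

For $h$, the iterates therefore converge to the minimizer $x_*$. Apart from a countable set, $\operatorname{cl}Q(h)$ lies in $\bigcup_j\partial B(x_*,2^{-j})$, which has finite measure. ■

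## 4. Results for approximately critical points

We now count the evaluations needed to get within $\delta$ of an $\varepsilon$-critical point. The relevant quantity is
$$\Lambda=\left(\frac{L}{\varepsilon\,\delta^{1-a}}\right)^{1/a}.$$

### 4.1. An upper bound allowing discontinuities

In this subsection $f$ may take the value $+\infty$, so constraints can be included through the extreme barrier.

**Assumption 4.1.** *The function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is lower semicontinuous and finite at $x_0$. There are known constants $a\in(0,1]$, $L>0$, $\kappa\ge1$, and $R\ge\delta$ such that:*

1. *$f(z)+\frac\varepsilon2\|z-x_0\|>f(x_0)$ whenever $\|z-x_0\|\ge R$;*
2. *if $f(z)<+\infty$ and $0<\sigma\le R/\kappa$, then $B(z,\kappa\sigma)$ contains a cube $B(z',\sigma/2)$ on which $f\le f(z)+L\sigma^a$.*

The first condition holds when the level set of $x_0$ lies in the interior of $B(x_0,R)$. The second holds, with suitable constants, when $f$ is uniformly Hölder on each of any number of steps that satisfy a uniform interior cone condition.

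The algorithm polls near the walls of a grid. It compensates for the gaps between poll points by accumulating small penalties, as in the proof of the Borwein–Preiss variational principle [3].

**Algorithm 4.1 (Direct search on nested boxes).**

**Initialization.** Set $K=\lceil\log_2(3R/\delta)\rceil$, $B_0=B(x_0,R)$, and $\Phi_0=f+\frac\varepsilon2\|\cdot-x_0\|$.

**For $k=1,\dots,K$**

1. **Mesh parameters:** Set
$$\alpha_k=2^{-k}R,\qquad\varepsilon_k=\frac{\varepsilon}{(K-k+3)^2},\qquad\sigma_k=\min\left\{\Big(\frac{\varepsilon_k\alpha_k}{3L}\Big)^{1/a},\ \frac{\varepsilon_k\alpha_k}{3\kappa\varepsilon}\right\}.$$
Let $W_k$ be the set of points having some coordinate in $\alpha_k\mathbb{Z}$.
2. **Poll step:** Let $x_k$ minimize $\Phi_{k-1}$ over $\{x_{k-1}\}\cup P_k$, where
$$P_k=\{q\in\sigma_k\mathbb{Z}^n:\ \operatorname{dist}(q,B_{k-1})\le\kappa\sigma_k,\ \operatorname{dist}(q,W_k)\le2\kappa\sigma_k\}.$$
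3. **Update:** Let $C_k$ be the cube of side $3\alpha_k$ formed by a cell of the grid $\alpha_k\mathbb{Z}^n$ containing $x_k$ and all its neighbors. Set $B_k=B_{k-1}\cap C_k$ and $\Phi_k=\Phi_{k-1}+\varepsilon_k\|\cdot-x_k\|$.

**Theorem 4.1.** *Under Assumption 4.1, the box $B_K$ contains an $\varepsilon$-critical point at distance less than $\delta$ from $x_K$. The number of evaluations is at most $1+35\kappa nT^{n-1}$, where*
$$T=\begin{cases}C_a\Lambda+21\kappa(K+2)^3&\text{if }a<1,\\ 21(\Lambda+\kappa)(K+2)^3&\text{if }a=1,\end{cases}$$
*and $C_a$ depends only on $a$.*

*Proof:* The penalty in each $\Phi_k$ is $\varepsilon$-Lipschitz, because $\sum_{i\ge3}i^{-2}<1/2$. We have $\kappa\sigma_k\le\alpha_k/27$. Also, $\sigma_k$ is nonincreasing, because $2^i/i^2$ increases for $i\ge3$. Put $\sigma_0=+\infty$.

We prove by induction that $x_k\in\operatorname{int}B_k$ and
$$\Phi_k(z)>\Phi_k(x_k)\quad\text{whenever }z\notin\operatorname{int}B_k\text{ and }\operatorname{dist}(z,B_k)\le\kappa\sigma_k.\tag{6}$$
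For $k=0$ this is Assumption 4.1(1). Suppose it holds for $k-1$. Poll points outside $\operatorname{int}B_{k-1}$ are then worse than $x_{k-1}$. So $x_k\in\operatorname{int}B_{k-1}$, and hence $x_k\in\operatorname{int}B_k$.

Take $z$ as in (6), with $f(z)$ finite. If $z\notin\operatorname{int}B_{k-1}$, then
$$\Phi_k(z)\ge\Phi_{k-1}(z)>\Phi_{k-1}(x_{k-1})\ge\Phi_k(x_k).$$
Otherwise $z\notin\operatorname{int}C_k$. Then $\|z-x_k\|\ge\alpha_k$, and $z$ is within $\kappa\sigma_k$ of $\partial C_k\subset W_k$. Assumption 4.1(2) provides $q\in\sigma_k\mathbb{Z}^n$ with $\|q-z\|\le\kappa\sigma_k$ and $f(q)\le f(z)+L\sigma_k^a$. This point belongs to $P_k$, so
$$\Phi_k(x_k)\le\Phi_{k-1}(q)\le\Phi_{k-1}(z)+L\sigma_k^a+\varepsilon\kappa\sigma_k<\Phi_{k-1}(z)+\varepsilon_k\alpha_k\le\Phi_k(z).$$
This proves (6).

Consequently, $\Phi_K$ attains its minimum over $B_K$ at an interior point. That point is $\varepsilon$-critical, and its distance from $x_K$ is less than $3\alpha_K\le\delta$.

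To count evaluations, let $\nu_k=\alpha_k/\sigma_k\ge27\kappa$. The sides of $B_{k-1}$ are at most $6\alpha_k$. So each coordinate of a poll point takes at most $7\nu_k$ values, of which at most $7(4\kappa+1)\le35\kappa$ are within $2\kappa\sigma_k$ of $\alpha_k\mathbb{Z}$. Therefore
$$\sum_k|P_k|\le35\kappa n\Big(7\sum_k\nu_k\Big)^m.$$
With $i=K-k+3$ we have $\alpha_k>2^i\delta/48$, and thus
$$\nu_k\le3\kappa i^2+(3i^2)^{1/a}(48\cdot2^{-i})^{(1-a)/a}\Lambda.$$
Summing over $3\le i\le K+2$ gives the result. ■

For piecewise Lipschitz functions ($a=1$), the cost is polylogarithmic in $1/\delta$. The output also has nearly the best value in the final box, regardless of the number of steps.

**Corollary 4.1.** *Suppose, in addition to Assumption 4.1, that the domain of $f$ is a union of connected sets of diameter greater than $\delta$, on each of which $f$ is $(L,a)$-Hölder. Then $f(x_K)\le\min_{B_K}f+L\delta^a+\varepsilon\delta$.*

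*Proof:* Let $z$ minimize $f$ on $B_K$. One of the connected sets contains $z$, and it must meet $\partial B_K$ at some point $z'$. By (6), $f(x_K)\le f(z')+\varepsilon\delta\le f(z)+L\delta^a+\varepsilon\delta$. ■

### 4.2. Optimality for Hölder functions

**Theorem 4.2.** *For each $a\in(0,1)$ there are $c,C>0$, depending only on $a$, such that the following hold for all $n\ge2$ and all $L,\varepsilon,\delta>0$ with $\Lambda\ge1$.*

1. *For every $(L,a)$-Hölder function on $\mathbb{R}^n$, Algorithm 4.1 returns a point at distance less than $\delta$ from an $\varepsilon$-critical point, using at most $(C\Lambda)^{n-1}$ function values.*
2. *Let a method make $N$ calls to a local oracle, with $1\le N\le(c\Lambda)^{n-1}$. Then there is a bounded $(L,a)$-Hölder function for which, with probability at least $5/8$, $B(\hat x,\delta)$ contains no $\varepsilon$-critical point.*

*Proof:* Assumption 4.1 holds with $\kappa=1$ and $R=2(2L/\varepsilon)^{1/(1-a)}$. The ratio $R/\delta$ is a constant multiple of $\Lambda^{a/(1-a)}$, so $(K+2)^3=O(\Lambda)$. The first part follows from Theorem 4.1 and $n\le2^{n-1}$.

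For the second part, apply Theorem A.1 with $M=2\varepsilon$, $\eta=1$, and $r=\delta$, so that $\theta=2^{1/a}/\Lambda$. A point with $(2\varepsilon,1)$-descent is not $\varepsilon$-critical. ■

## 5. Results for arbitrary stopping criteria

Like the bound in [15], Theorem 4.2 leaves open the possibility that a weaker criterion is cheap. We now rule this out. Fix $a\in(0,1)$, and let $\mathcal F_a$ be the class of $(1,a)$-Hölder functions from $\mathbb{R}^n$ to $[-1,1]$.

**Definition 5.1.** *A stopping criterion is a set $\mathcal C$ of triples $(f,x,\delta)\in\mathcal F_a\times\mathbb{R}^n\times(0,1]$ in which membership depends only on $\delta$ and on the restriction of $f(x+\cdot)-f(x)$ to $B(0,\delta)$.*

*The criterion is sound if $x_*$ is stationary for $f$ whenever $(f,x_k,\delta_k)\in\mathcal C$, $x_k\to x_*$, and $\delta_k\to0$.*

*Given a local oracle, the cost $N_{\mathcal C}(\delta)$ is the least $N\ge1$ for which some method with $N$ calls achieves $(f,\hat x,\delta)\in\mathcal C$ with probability at least $1/2$, for every $f\in\mathcal F_a$. It is $+\infty$ if there is no such $N$.*

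Any other tolerances may depend on $\delta$ in an arbitrary way. The criterion need not be checkable, and soundness involves no rate of convergence.

**Theorem 5.1.** *Let $n\ge2$, $a\in(0,1)$, and $p=(n-1)(1-a)/a$.*

1. *For every sound stopping criterion and every local oracle,*
$$\liminf_{\delta\downarrow0}\ \delta^pN_{\mathcal C}(\delta)>0.$$
2. *For every positive function $\phi$ with $\phi(\delta)\to\infty$ as $\delta\downarrow0$, there is a sound stopping criterion that Algorithm 4.1 meets on $\mathcal F_a$ with $O(\phi(\delta)\delta^{-p})$ function values.*

*Proof:* For the second part, require that the interior of $B(x,\delta)$ contain a $\phi(\delta)^{-a/m}$-critical point. This criterion is sound by Proposition 2.1, and Theorem 4.2 bounds its cost.

For the first part, suppose that $\delta_k\to0$ and $N_k\delta_k^p\to0$, where $N_k=N_{\mathcal C}(\delta_k)$. We will find pieces of functions that the criterion accepts, and then assemble them into one function that contradicts soundness. Throughout, $k$ is large.

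*The accepted pieces.* Set
$$\eta_k=(N_k\delta_k^p)^{a/(2m)}\to0,\qquad r_k=4\delta_k/\eta_k.$$
We use Theorem A.1 with $L=1/4$, $M=1$, $\eta=\eta_k$, and $r=r_k$. Its parameter $\theta_k$ is a constant multiple of $(\delta_k^{1-a}/\eta_k)^{1/a}$. Thus $N_k\theta_k^m\to0$, and the theorem applies. Since $N_k\ge1$, we also have $\delta_k^{1-a}/\eta_k\to0$ and $r_k\to0$.

Apply the theorem to a method achieving the cost $N_k$. It gives a $(1/4,a)$-Hölder function $g_k$ with $|g_k|\le128r_k$, so $g_k\in\mathcal F_a$. As $5/8+1/2>1$, some output satisfies both the criterion and the conclusion of the theorem. Translate $g_k$ so that this output is the origin. Then $(g_k,0,\delta_k)\in\mathcal C$, and $g_k$ has $(1,\eta_k)$-descent at every point of
$$A_k=\{(t,y):\ \eta_k|t|+\|y\|\le4\delta_k\}\subset B(0,r_k).$$

*Cutting off the pieces.* Define
$$u_k(t,y)=g_k(t,y)+t+129r_k,\qquad s_k(t,y)=\frac{516}{\eta_k}\big(4\delta_k-\eta_k|t|-\|y\|\big).$$
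Let $\psi_k=\min\{u_k,s_k\}$ on $A_k$, and $\psi_k=0$ elsewhere. We have $0\le u_k\le258r_k$ on $A_k$. Moreover, $s_k=0$ on $\partial A_k$ and $s_k\ge258r_k$ on $B(0,\delta_k)$. Hence $\psi_k$ is continuous and nonnegative, and
$$\psi_k=u_k\quad\text{on }B(0,\delta_k).\tag{7}$$

On $A_k$, the Hölder constant of $u_k$ is at most $1/4+(2r_k)^{1-a}$. That of $s_k$ is at most $(516r_k)^{1-a}(1032/\eta_k)^a=O(\delta_k^{1-a}/\eta_k)$. Since $\psi_k$ vanishes on $\partial A_k$, it is $(1/2,a)$-Hölder on $\mathbb{R}^n$.

Furthermore, $\psi_k$ has $(0,\eta_k)$-descent everywhere. This is clear outside $A_k$. At a point of $A_k$ where $u_k<s_k$, which must be interior, it follows from the descent of $g_k$. At a point $(t,y)\in A_k$ where $s_k\le u_k$, take $b=\eta_ky/\|y\|$, or any $b$ of norm $\eta_k$ if $y=0$. Then $s_k$ does not increase along $(1,b)$, and the claim follows because $\psi_k\le\max\{s_k,0\}$ everywhere.

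*Assembling the pieces.* Pass to a subsequence with $r_k\le4^{-k}$, and put $x_k=-2^{-k}e$. Define $t_0$ by $(2t_0)^{1-a}=1/2$, and let $\chi(t)$ be the projection of $t$ onto $[-t_0,t_0]$. For $k_0$ large, the sets $x_k+A_k$ with $k\ge k_0$ are disjoint, lie in $\{-t_0<t<0\}$, and accumulate only at the origin. Set
$$f(x)=-\chi(t)+\sum_{k\ge k_0}\psi_k(x-x_k).$$
The sum equals the supremum of its terms, so it is $(1/2,a)$-Hölder, as is $\chi$. Also $|f|\le t_0+258\sup_{k\ge k_0}r_k\le1$. Thus $f\in\mathcal F_a$.

By (7), $f(x_k+\cdot)$ and $g_k$ differ by a constant on $B(0,\delta_k)$. Therefore $(f,x_k,\delta_k)\in\mathcal C$, and soundness makes the origin stationary.

On the other hand, $f$ has $(1,\eta_k)$-descent on $x_k+A_k$. It has $(1,0)$-descent at all other points with $|t|<t_0$, including the origin. Since $\eta_k\to0$, Proposition 2.1 gives $f^\uparrow(0;e)\le-1$, a contradiction. ■

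The functions $g_k$ are Lipschitz, with large constants, so the function $f$ in this proof is locally Lipschitz away from the origin. The lower bound therefore persists if soundness is required only for members of $\mathcal F_a$ that are locally Lipschitz outside one point.

For comparison, we record what happens under the hypothesis of [21]. The argument is a standard combination of mollification [10] and stochastic gradients [11].

**Proposition 5.1.** *There is a stopping criterion of cost $O(\delta^{-8})$ in function values, with a constant depending on $n$, which satisfies the soundness implication whenever $f$ is directionally Lipschitzian at $x_*$ with respect to some vector.*

*Proof:* Let $\varphi$ be a smooth probability density supported in $B(0,1)$, and let $f_\delta(x)=\int f(x+\delta u)\varphi(u)\,du$. The criterion is $\|\nabla f_\delta(x)\|_2\le\delta$.

If $f$ is directionally Lipschitzian at $x_*$, then $f^\uparrow(x_*;v)=\liminf_{v'\to v}f^\circ(x_*;v')$ for all $v$ [19, Theorem 3]. Here $f^\circ(x_*;v')$ is the upper limit of the quotients in (1) with $v'$ fixed. So, if $x_*$ is not stationary, there are $v'$ and $c>0$ with $f(x+\tau v')\le f(x)-c\tau$ for $x$ near $x_*$ and small $\tau$. Then $\nabla f_\delta(x)^\top v'\le-c$, and the criterion fails near $x_*$ for small $\delta$.

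The gradient of $f_\delta$ is $O(\delta^{-2})$-Lipschitz. For $u$ uniform in $B(0,1)$, the vector $-2^n\delta^{-1}f(x+\delta u)\nabla\varphi(u)$ is an unbiased estimate of it, of norm $O(\delta^{-1})$. After $N$ stochastic gradient steps of size $s$, the descent lemma gives
$$\mathbb E\|\nabla f_\delta(\hat x)\|_2^2\le2/(sN)+O(s\delta^{-4})$$
for a uniformly chosen iterate $\hat x$. This is at most $\delta^2/2$ when $s$ is a small multiple of $\delta^6$ and $N$ is a large multiple of $\delta^{-8}$. Markov's inequality completes the proof. ■

## 6. Final remarks

Directional Lipschitz continuity entered the analysis of direct search as the condition that allows one to pass to the limit along a refining direction. Our results show that it also governs the cost of stationarity. With it, the exponent of the cost is bounded independently of the dimension. Without it, the exponent for Hölder functions is $(n-1)(1-a)/a$, and neither derivatives nor randomization improve on the exponent of a deterministic direct search.

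Some limitations should be noted. Theorem 3.1 concerns function values only. The two-parameter bound of Theorem 4.2 concerns $\varepsilon$-critical points, whereas Theorems 3.1 and 5.1 concern Clarke–Rockafellar stationarity. Theorem 5.1 determines the exponent, but does not decide whether the arbitrarily slow factor $\phi$ can be removed. Finally, its counterexample has structure at infinitely many scales. We do not know the cost of criteria that are required to be sound only for semialgebraic functions.

## Appendix A

We construct functions that admit descent almost everywhere along a hidden network, while agreeing with a given function away from it.

**Definition of the network.** For $j\ge0$, let $\ell_j=2^{-j}$ and $\lambda_j=\ell_j/(j+1)$. Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_j$ uniform in $[0,\lambda_j)^m$. The *nodes of level $j$* are the points of
$$Z_j=\ell_j\mathbb{Z}\times(\xi_j+\lambda_j\mathbb{Z}^m).$$
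For $j\ge1$, each node $z=(t,y)\in Z_j$ has a successor $z^+=(t^+,y^+)\in Z_{j-1}$. Here $t^+$ is the least multiple of $\ell_{j-1}$ greater than $t$, and $y^+-y\in(-\lambda_{j-1}/2,\lambda_{j-1}/2]^m$. Thus
$$t^+-t\in\{\ell_j,2\ell_j\},\qquad\|y^+-y\|\le\ell_j/j.\tag{8}$$
The segment $[z,z^+]$ is a *channel of level $j$*. Its direction is $(1,b)$ with $\|b\|\le1/j$.

Let $\Gamma_j$ be the union of the channels of level $j$. It is closed and depends only on $\xi_{j-1}$ and $\xi_j$. From any point of a channel one can move *downstream*, through decreasing levels, until $Z_0$ is reached.

**Proposition A.1.** *For all $x\in\mathbb{R}^n$, $r>0$, and $j\ge1$,*
$$\mathbb P(\operatorname{dist}(x,\Gamma_j)\le r)\le5\,(16r/\lambda_j)^m.\tag{9}$$

*Proof:* We may assume $r\le\lambda_j$. Write $x=(t,y)$. The law of $\Gamma_j$ is invariant under translations in $y$. So the probability equals the expected volume of the set of $y'\in[0,1]^m$ with $\operatorname{dist}((t,y'),\Gamma_j)\le r$.

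A channel contributing to this set starts in $[t-3\ell_j,t+\ell_j]\times[-1,2]^m$. There are at most $5(4/\lambda_j)^m$ such channels. Each has slope at most one, so it contributes a set of diameter at most $4r$. ■

**Heights along the channels.** Let $h$ be bounded and uniformly continuous, and let $\mu(r)=\sup_{\|x-x'\|\le r}|h(x)-h(x')|$. Assign to a node $z$ of level $j$ the height
$$V_j(z)=\min_{B(z,2\ell_j)}h-4(j+2)\ell_j,\tag{10}$$
and interpolate affinely along each channel. Let $S_j$ be the set of pairs $(z,u)$ such that $z$ lies on a channel of level $j$ and $u$ is its height on that channel. Channels may cross, so a point may occur in several pairs.

By (8), $B(z,2\ell_j)\subset B(z^+,2\ell_{j-1})$, and hence $V_j(z)-V_{j-1}(z^+)\ge4j\ell_j$. Along a channel of level $j$, the height therefore decreases at rate at least $2j$ with respect to $t$. Comparing with the height at the end of the channel gives, for every $(z,u)\in S_j$,
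$$u\ge h(z)-\Delta_j,\qquad\text{where }\Delta_j=\mu(6\ell_j)+8(j+1)\ell_j.\tag{11}$$
The depths $\Delta_j$ decrease to zero.

**Extension to the whole space.** Fix $J\in\{1,2,\dots,\infty\}$, with $\ell_\infty=0$, and widths $w_j\in(0,1/16]$. The function
$$\omega(r)=\mu(r)+\sup_{1\le j\le J}2\Delta_j\min\{1,r/w_j\}\tag{12}$$
is nondecreasing and subadditive, and it tends to zero with $r$. Following McShane's extension formula [17], define, for $0\le i<J$,
$$F_i(x)=\inf\{u+\omega(\|x-z\|):\ (z,u)\in S_j,\ i<j\le J\},\qquad F=F_0.\tag{13}$$
Note that $F_i$ depends only on $\xi_i,\xi_{i+1},\dots$.

**Proposition A.2.** *For every realization of the network, the following hold.*

1. *Each $F_i$ has modulus of continuity $\omega$, and $h-\Delta_1\le F_i\le h+\omega(\ell_J)$.*
2. *If $1\le i<J$, $\omega(\ell_J)\le\Delta_i$, and $\operatorname{dist}(x,\Gamma_j)>w_j$ for all $j\le i$, then $F=F_i$ near $x$.*
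3. *If $\omega(\ell_J)<\Delta_1$, then $F$ has $(1,1)$-descent at every $x$ with $\operatorname{dist}(x,Z_0)>1/16$.*
4. *If $J=\infty$ and $\operatorname{dist}(x,\Gamma_j)>w_j$ for all $j$, then $F(x)=h(x)$ and $F^\uparrow(x;e)=-\infty$.*

*Proof:* (1) The modulus follows from subadditivity, and the lower bound from (11) and $\omega\ge\mu$. Every $x$ is within $\ell_j$ of a node $z\in Z_j$, and then $V_j(z)\le h(x)$. Taking $j=J$, or $j\to\infty$, gives the upper bound.

(2) By (11) and (12),
$$u+\omega(\|x-z\|)\ge h(x)+\Delta_j\quad\text{if }(z,u)\in S_j\text{ and }\|x-z\|\ge w_j.\tag{14}$$
So, near $x$, the terms of levels $j\le i$ are at least $h+\Delta_i\ge F_i$.

(3) For small $\tau>0$, choose a pair $(z,u)$ in (13) with
$$u+\omega(\|x-z\|)\le F(x)+\tau<h(x)+\Delta_1.$$
If $\|x-z\|\ge w_1$, the left side would be at least $h(x)+\Delta_1$, by (11) and (12). Hence $\|x-z\|<1/16$, and so $\operatorname{dist}(z,Z_0)>\tau$ when $\tau$ is small.

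Move downstream from $z$ until $t$ has increased by $\tau$. This gives a pair $(z',u')$ with $z'-z=\tau(1,b)$, $\|b\|\le1$, and $u'\le u-2\tau$. Then
$$F(x+\tau(1,b))\le u'+\omega(\|x-z\|)\le F(x)-\tau.$$

(4) The equality $F(x)=h(x)$ follows from (14) and part 1. Fix $i\ge1$. For $x'$ near $x$ and $\tau\le\ell_i<\Delta_i$, choose $(z,u)$ with $u+\omega(\|x'-z\|)\le F(x')+\tau$. By (14), its level exceeds $i$.

Move downstream until $t$ has increased by $\tau$. By (8), only levels $j\ge i$ are used. As in part 3,
$$F(x'+\tau(1,b))\le F(x')+\tau-2i\tau\le F(x')-i\tau$$
for some $\|b\|\le1/i$. Since $i$ is arbitrary, $F^\uparrow(x;e)=-\infty$. ■

**Hiding the network from a local oracle.** A local oracle can see the finest levels. The next proof shows that, with high probability, it learns at most one more level per call, in the spirit of the chain arguments of [8, 18].

**Theorem A.1.** *For each $a\in(0,1)$ there is $c_a>0$, independent of $n$, with the following property. Let $L,M,r>0$ and $\eta\in(0,1]$, and put*
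$$\theta=\eta^{-1}(Mr^{1-a}/L)^{1/a}.$$
*Let a method make $N$ calls to a local oracle, where $1\le N\le(c_a/\theta)^m$. Then there is a Lipschitz, $(L,a)$-Hölder function $g$, with $|g|\le128Mr$, such that, with probability at least $5/8$, $g$ has $(M,\eta)$-descent at every point of*
$$\hat x+[-r,r]\times[-\eta r,\eta r]^m.$$

*Proof:* Take $h=0$, so that $\Delta_j=8(j+1)2^{-j}$ and $\Delta_1=8$. Since $a<1$, the sum $S=\sum_{j\ge1}\Delta_j^{1/a}/\lambda_j$ is finite. Set
$$c_a=(640\cdot32^{1/a}S)^{-1},\qquad\vartheta=32^{1/a}\theta,\qquad w_j=\vartheta\Delta_j^{1/a}.$$
Then $16\vartheta S=\theta/(40c_a)\le1/40$, so $w_j\le1/16$, and
$$N\sum_{j\ge1}5\,(16w_j/\lambda_j)^m\le5N(16\vartheta S)^m\le1/8.\tag{15}$$
For every $J$ we have $\omega(s)\le2(s/\vartheta)^a$. Choose a finite $J>N$ so large that $\omega(\ell_J)<\Delta_N$, and define
$$g(t,y)=16Mr\,F\Big(\frac{t}{16r},\frac{y}{16\eta r}\Big).$$
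This function is Lipschitz because $J$ is finite. By Proposition A.2(1), $|g|\le128Mr$, and the Hölder constant of $g$ is at most $32Mr^{1-a}(\eta\vartheta)^{-a}=L$.

We now work in the variables of $F$, rescaling the method and the oracle accordingly. Consider an auxiliary run in which the $k$-th call is answered using $F_{N+1-k}$. Its $k$-th trial point $q_k$ depends only on the seed and on the $\xi_j$ with $j\ge N+2-k$. It is therefore independent of $\Gamma_1,\dots,\Gamma_{N+1-k}$. By (9) and (15), with probability at least $7/8$,
$$\operatorname{dist}(q_k,\Gamma_j)>w_j\quad\text{for all }k\le N\text{ and }j\le N+1-k.$$
On this event, Proposition A.2(2) gives $F=F_{N+1-k}$ near $q_k$. So the auxiliary run coincides with the run on $F$.

The output $\hat x$ of the auxiliary run is independent of $\xi_0$. Hence $\operatorname{dist}(\hat x,Z_0)\le1/8$ has probability at most $4^{-m}\le1/4$.

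With probability at least $5/8$, therefore, the runs coincide and $\operatorname{dist}(\hat x,Z_0)>1/8$. By Fubini's theorem, the same bound holds over the seed alone for some fixed network. In that case Proposition A.2(3) gives $(1,1)$-descent of $F$ throughout $B(\hat x,1/16)$. Returning to the original variables proves the assertion. ■
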